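# A Short Proof of the Identification of Path-Specific Probabilities of Causation with Two Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-specific probabilities of necessity and sufficiency (PNS) divide the probability that a treatment causes an event among the pathways from treatment to outcome. Kawakami and Tian identified the four components that arise with two ordered mediators. We give a short, self-contained proof of their theorem. Monotonicity makes all the events involved nested, so one elementary identity gives the four formulas at once. The formulas for evidence of probability zero follow as limits, and the marginal probabilities come from Fubini's theorem. We also correct the direction of the inequalities in the zero-probability case and make the no-confounding assumption precise.

## 1 Introduction

Probabilities of causation (PoC) measure whether a treatment was responsible for an event [Pearl, 1999, Tian and Pearl, 2000], and mediation analysis asks along which pathways it acted [Pearl, 2001, Imai et al., 2010, Daniel et al., 2015]. Kawakami and Tian [2025a] studied both questions for one mediator. More recently, Kawakami and Tian [2025b], henceforth KT, split the PNS into four components for two ordered mediators. Their main result, Theorem 4.2, expresses each component through the observed distribution.

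The only proof of this theorem that we know of is the original one. It quotes a triple-integral formula of Daniel et al. [2015] and evaluates a cross-world conditional density in that formula as a Dirac delta. It then represents counterfactual events by cut points in the noise space and computes eight probabilities one at a time.

In this paper, we reduce the theorem to two questions:

> (**Q1**). *What is the probability that one nested counterfactual lies below a threshold?*
>
> (**Q2**). *Among events ordered by inclusion, what is the probability that some occur and the others do not?*

Fubini's theorem answers (Q1), because one potential mediator is a function of the other. For (Q2), only two events matter: the smallest that must occur and the largest that must not. The evidence adds one event of each kind, so a single computation covers every pathway. No cross-world density, cut point, or earlier identification result is needed.

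The ingredients have precedents. Nestedness is the classical reason why comonotone variables attain the upper Fréchet bound [Dhaene et al., 2002], and it underlies the cut points of KT. Kawakami et al. [2024, Theorems 5.1 and 5.3] obtained min–max formulas without mediators, and Kawakami and Tian [2026] used comonotonicity for a pair of potential outcomes. Matching potential outcomes by rank appears in Heckman et al. [1997], and KT applied it to the mediator. Our answer to (Q1) is the usual argument for the mediation formula [Pearl, 2001, Imai et al., 2010]; see Levis and Bonvini [2026] for a recent version with two mediators. Our contribution is the shorter route through these ideas.

Two points in the printed theorem need care. First, the inequalities in its cases (1B) and (2B) are reversed. Section 5 shows that these cases are false as printed, and we prove the corrected ones. Second, we state the absence of confounding in terms of exogenous variables. This covers the causal graph of KT, which has no unmeasured confounders. If the exogenous variables may instead be arbitrarily dependent, the independence conditions printed in KT do not imply the theorem (Appendix B).

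## 2 Backgrounds and Notations

We write $\mathbb I(\cdot)$ for an indicator, $\perp\!\!\!\perp$ for independence, $\preceq$ for a total order, and $\Phi$ for the standard normal CDF. Variables may be vectors. All spaces are standard Borel, and all maps and orders are measurable. The symbol $\mathfrak p$ denotes a density or a mass function.

We fix a covariate value $c$ throughout. **All probabilities, densities, and independence statements are conditional on $C=c$.** When $X$ or $C$ is continuous, we use versions of the conditional laws for which the assumptions hold at each value.

**Structural causal model (SCM).** The SCM $\mathcal M_2$ has treatment $X$, mediators $M$ and $N$, and outcome $Y$:

$$
\begin{gathered}
C:=f_C(U_C),\qquad X:=f_X(C,U_X),\qquad M:=f_M(X,C,U_M),\\
N:=f_N(X,M,C,U_N),\qquad Y:=f_Y(X,M,N,C,U_Y).
\end{gathered}
$$

The domains of $Y$ and $\tilde U=(U_Y,U_M,U_N)$ are totally ordered. The potential outcomes are $M_x=f_M(x,c,U_M)$, $N_{x,m}=f_N(x,m,c,U_N)$, and $Y_{x,m,n}=f_Y(x,m,n,c,U_Y)$. For treatment values $a=(a_1,a_2,a_3,a_4)$, the nested counterfactual

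$$
Y_a=Y_{a_1,\,M_{a_2},\,N_{a_3,M_{a_4}}}=g_a(\tilde U)
$$

is a function of $\tilde U$ alone. We write $Y_x=Y_{(x,x,x,x)}$, so $Y=Y_x$ when $X=x$.

**Absence of confounding.** We use the following form of Assumption 2.1 of KT, and we keep their numbering of assumptions throughout.

**Assumption 2.1.** *The densities $\mathfrak p(x)$, $\mathfrak p(m\mid x)$, and $\mathfrak p(n\mid x,m)$ are positive, and for every $x$,*

$$
\text{(1) } \tilde U\perp\!\!\!\perp X,\qquad
\text{(2) } (U_Y,U_N)\perp\!\!\!\perp M\mid X=x,\qquad
\text{(3) } U_Y\perp\!\!\!\perp N\mid M,\,X=x.
$$

Conditions (1)–(3) hold whenever the exogenous variables are mutually independent. KT write them with $Y_{x,m,n}$, $M_x$, $N_{x,m}$ in place of $U_Y$, $U_M$, $U_N$, and without $M$ in (3). They also ask for an everywhere positive density of $M_{a_4}$ given $M_{a_2}$. A nonconstant mediator cannot satisfy this when $a_2=a_4$, so we drop that clause throughout.

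## 3 Path-Specific PNS with Two Mediators

Fix treatment values $x',x$ and a threshold $y$. The definitions of KT involve five events $A_i=\{Y_{a^i}\prec y\}$:

| $i$ | $a^i$ | $Y_{a^i}$ |
|---|---|---|
| 0 | $(x',x',x',x')$ | $Y_{x'}$ |
| 1 | $(x',x,x',x')$ | $Y_{x',M_x,N_{x',M_{x'}}}$ |
| 2 | $(x',x,x',x)$ | $Y_{x',M_x}$ |
| 3 | $(x',x,x,x)$ | $Y_{x',M_x,N_{x,M_x}}$ |
| 4 | $(x,x,x,x)$ | $Y_x$ |

Pathway $k$ requires a low outcome ($\prec y$) for the indices in $L_k$ and a high outcome ($\succeq y$) for those in $H_k$:

| $k$ | Pathway | $L_k$ | $H_k$ |
|---|---|---|---|
| 1 | $X\to Y$ | $\{0,2,3\}$ | $\{4\}$ |
| 2 | $X\to N\to Y$ | $\{0,2\}$ | $\{3,4\}$ |
| 3 | $X\to M\to N\to Y$ | $\{0,1\}$ | $\{2,4\}$ |
| 4 | $X\to M\to Y$ | $\{0\}$ | $\{1,2,4\}$ |

**Definition 3.1** (Path-specific PNS; KT). *For evidence $\mathcal E=(X=x^e,\ y^l\preceq Y\prec y^u)$ with $y^l\preceq y^u$, let*

$$
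\mathrm{PNS}^k=\mathbb P(D_k\mid\mathcal E),\qquad
D_k=\Big(\bigcap_{i\in L_k}A_i\Big)\setminus\Big(\bigcup_{i\in H_k}A_i\Big).
$$

Put $F(z)=\mathbb P(Y\prec z\mid X=x^e)$ and $\delta=F(y^u)-F(y^l)$.

**Evidence of probability zero.** If $\delta=0$, the conditional probability needs a convention, which KT leave implicit. Let $q=F(y^l)=F(y^u)$. We define $\mathrm{PNS}^k$ as the limit of its values for the intervals $[y^l,z)$ as $F(z)$ decreases to $q$ from above. If $q=1$, the evidence lies above the whole outcome distribution and no such $z$ exists. We then assign the value $0$, as the formulas of KT do. Remark 2 shows that the convention matters only in boundary cases.

## 4 Identification of Path-Specific PNS with Two Mediators

This section answers (Q1) and (Q2) and states the theorem. The complete proofs are in Appendix A.

**Marginal distributions.** The last two pathways need a condition on the first mediator.

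**Assumption 4.1** (Strict monotonicity of $f_M$). *The domains of $M$ and $U_M$ are totally ordered. On a set of probability one, the maps $f_M(x,c,\cdot)$ are all strictly increasing or all strictly decreasing.*

Let $G_x(m)=\mathbb P(M\preceq m\mid X=x)$. Whenever Assumption 4.1 is used, the formula of KT presupposes an inverse $G_x^{-1}$, and so does ours. We need only $G_x^{-1}(G_x(m))=m$ for almost every $m$, which the quantile function of a scalar mediator always satisfies.

Let $\tau_a$ be the identity if $a_2=a_4$, and $G_{a_4}^{-1}\circ G_{a_2}$ otherwise. The identifying functional of KT is

$$
\theta(y;a)=\iint \mathbb P(Y\prec y\mid X=a_1,M=m,N=n)\,
\mathfrak p\big(n\mid a_3,\tau_a(m)\big)\,\mathfrak p(m\mid a_2)\,dn\,dm .
$$

**Lemma 4.1.** *Under SCM $\mathcal M_2$ and Assumption 2.1, we have $\mathbb P(Y_a\prec y)=\theta(y;a)$ if $a_2=a_4$ or if Assumption 4.1 holds.*

**From marginal to joint probabilities.** The remaining two assumptions concern the outcome.

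**Assumption 4.2.** *The variables $Y_a$ have Lebesgue densities with a common support.*

**Assumption 4.3** (Monotonicity of $g$). *On a set of probability one, the maps $g_a$ are all nondecreasing or all nonincreasing.*

Assumption 4.3 lets us apply the following identity.

**Lemma 4.2.** *Let $\mathcal A$ and $\mathcal B$ be finite nonempty families of events such that $\mathcal A\cup\mathcal B$ is totally ordered by inclusion. Then*

$$
\mathbb P\Big(\bigcap\mathcal A\setminus\bigcup\mathcal B\Big)
=\max\Big\{\min_{A\in\mathcal A}\mathbb P(A)-\max_{B\in\mathcal B}\mathbb P(B),\ 0\Big\}.
$$

Write

$$
\theta_i=\theta(y;a^i),\qquad \alpha_k=\max_{i\in H_k}\theta_i,\qquad \beta_k=\min_{i\in L_k}\theta_i .
$$

**Theorem 4.1** (Identification of path-specific PNS). *Assume SCM $\mathcal M_2$ and Assumptions 2.1 and 4.3. For $k=3,4$, also assume Assumption 4.1.*

*(A). If $\delta>0$, then*

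$$
\mathrm{PNS}^k=\max\{\gamma^k/\delta,\,0\},\qquad
\gamma^k=\min\{\beta_k,F(y^u)\}-\max\{\alpha_k,F(y^l)\}.
$$

*(B). If $\delta=0$ and Assumption 4.2 holds, then*

$$
\mathrm{PNS}^k=\mathbb I\big(\alpha_k\le F(y^u)<\beta_k\big).
$$

Substituting $L_k$ and $H_k$ gives exactly the quantities $\gamma^1,\dots,\gamma^4$ of KT. Thus (A) is their statements (1A) and (2A), without Assumption 4.2. Part (B) is the corrected form of (1B) and (2B), whose printed indicators have $L_k$ and $H_k$ interchanged. The corrected direction agrees with Kawakami et al. [2024, Theorem 5.1(B)].

**Remark 1.** For a closed interval $[y^l,y^u]$, replace $F(y^u)$ by $\mathbb P(Y\preceq y^u\mid X=x^e)$. Without evidence, $\mathrm{PNS}^k=\max\{\beta_k-\alpha_k,0\}$.

**Remark 2.** Suppose that $\delta=0$ and $q\ne\theta_i$ for all $i\in L_k\cup H_k$. On the set where Assumption 4.3 holds, the indicator in (B) is then the truth value of $D_k$ for every subject compatible with the evidence.

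## 5 Numerical Example

We illustrate the theorem on the simulation model of KT.

**Setting.** At $c=0$, the model is

$$
M:=X+U_M,\qquad N:=X+M+U_N,\qquad Y:=X+M+N+U_Y,
$$

with independent standard normal noises that are independent of $X$. Put $R=2U_M+U_N+U_Y$, so that $Y_a=a_1+a_2+a_3+a_4+R$. All assumptions hold if we order $\tilde U$ by $R$ and break ties lexicographically. Take $x'=0$, $x=1$, and $y=0$. Then $Y_{a^i}=i+R$ and $\theta_i=\Phi(-i/\sqrt6)$.

**Results.** Without evidence, $\mathrm{PNS}^k=\theta_{4-k}-\theta_{5-k}$. The four values are $0.059$, $0.097$, $0.134$, and $0.158$, within $0.001$ of the ground truths reported by KT.

Now take $x^e=0$ and $y^l=y^u=k-\tfrac92$. A subject with $X=0$ has $Y=R$, and $D_k=\{k-5\le R<k-4\}$. Every such subject with $Y$ at or near $k-\tfrac92$ therefore belongs to $D_k$. Hence $\mathrm{PNS}^k=1$, as (B) states. All four printed indicators require $\theta_0<\theta_4$, so they give $0$.

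## 6 Conclusion

We derived the identification theorem for path-specific PNS from one marginal formula and one identity for nested events. The identity does not depend on the number of mediators. Under the analogues of Assumptions 2.1(1) and 4.3, it also reduces the eight three-mediator quantities defined by KT to marginal probabilities of nested counterfactuals. We have not studied the identification of those marginals.

## Appendix A: Proofs

**Proof of Lemma 4.1.** Condition successively on $X=x$, $M=m$, and $N=n$, using the three parts of Assumption 2.1.

- By (1), the first step preserves the law of $\tilde U$, and it turns $M$ into $M_x$. So $M_x$ has density $\mathfrak p(\cdot\mid x)$, and (2) says that $M_x\perp\!\!\!\perp(U_Y,U_N)$.
- The second step therefore preserves the law of $(U_Y,U_N)$, and it turns $N$ into $N_{x,m}$. So $N_{x,m}$ has density $\mathfrak p(\cdot\mid x,m)$, and (3) says that $N_{x,m}\perp\!\!\!\perp U_Y$.
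- The third step therefore preserves the law of $U_Y$. So $\mathbb P(Y\prec y\mid X=x,M=m,N=n)=\mathbb P(Y_{x,m,n}\prec y)$.

By positivity, these statements hold for $dm$-almost every $m$ and $dn\,dm$-almost every $(m,n)$.

Next, $M_{a_4}=\tau_a(M_{a_2})$ almost surely. This is trivial if $a_2=a_4$. Under Assumption 4.1, the event $\{M_x\preceq f_M(x,c,u)\}$ is, up to a null set, $\{U_M\preceq u\}$ for all $x$ or $\{U_M\succeq u\}$ for all $x$. Hence $G_{a_2}(M_{a_2})=G_{a_4}(M_{a_4})$ almost surely, and we apply $G_{a_4}^{-1}$.

Fubini's theorem and the two independence relations above now give

$$
\begin{aligned}
\mathbb P(Y_a\prec y)
&=\int\mathbb P\big(Y_{a_1,m,N_{a_3,\tau_a(m)}}\prec y\big)\,\mathfrak p(m\mid a_2)\,dm\\
&=\iint\mathbb P(Y_{a_1,m,n}\prec y)\,\mathfrak p\big(n\mid a_3,\tau_a(m)\big)\,\mathfrak p(m\mid a_2)\,dn\,dm
=\theta(y;a).
\end{aligned}
$$

The exceptional null sets do not contribute, since $\tau_a(M_{a_2})=M_{a_4}$ has a density. ∎

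**Proof of Lemma 4.2.** The intersection is the smallest member $A$ of $\mathcal A$, and the union is the largest member $B$ of $\mathcal B$. If $B\subseteq A$, both sides equal $\mathbb P(A)-\mathbb P(B)$. If $A\subseteq B$, both are $0$. ∎

**Proof of Theorem 4.1.** Discard the null set in Assumption 4.3, and reverse the order of $\tilde U$ if necessary. Every event $\{Y_a\prec z\}$ is then a downward closed set of values of $\tilde U$. Any two such sets $A,B$ are nested: if $u\in A\setminus B$, then every element of $B$ precedes $u$, so $B\subseteq A$.

(A). Let $E^l=\{Y_{x^e}\prec y^l\}$ and $E^u=\{Y_{x^e}\prec y^u\}$. We have $\tilde U\perp\!\!\!\perp X$, and $Y=Y_{x^e}$ when $X=x^e$. Hence $\mathbb P(E^l)=F(y^l)$, $\mathbb P(E^u)=F(y^u)$, and

$$
\delta\cdot\mathrm{PNS}^k
=\mathbb P\Bigg(\Big(E^u\cap\bigcap_{i\in L_k}A_i\Big)\setminus\Big(E^l\cup\bigcup_{i\in H_k}A_i\Big)\Bigg)
=\max\{\gamma^k,0\}.
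$$

The last equality is Lemma 4.2, with $\mathbb P(A_i)=\theta_i$ from Lemma 4.1. Assumption 4.1 is needed only for $A_1$, which occurs only for $k=3,4$.

(B). If $q=1$, both sides are $0$. Otherwise, apply (A) to $[y^l,z)$ with $\varepsilon=F(z)-q>0$. The result is the fraction of $[q,q+\varepsilon)$ that lies in $\{t:\alpha_k\le t<\beta_k\}$. For all small $\varepsilon$, this fraction equals $\mathbb I(\alpha_k\le q<\beta_k)$.

Arbitrarily small $\varepsilon>0$ occur because $F(Y_{x^e})$ is uniform on $[0,1]$. Indeed, its $r$-th moment is the probability that the first of $r+1$ independent copies of $Y_{x^e}$ is strictly the largest. This is $1/(r+1)$, since Assumption 4.2 excludes ties. ∎

**Proof of the remarks.** For Remark 1, use the downward closed set $E^u=\{Y_{x^e}\preceq y^u\}$, or omit $E^l$ and $E^u$ when there is no evidence. For Remark 2, nestedness gives $A_i\supseteq E^u$ if $\theta_i>q$, and $A_i\subseteq E^l$ if $\theta_i<q$. Thus a subject in $E^u\setminus E^l$ belongs to $A_i$ exactly when $q<\theta_i$. ∎

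## Appendix B: The Independence Conditions

This appendix is not used in the proof. The conditions printed in KT are, for each fixed $(x,m,n)$,

$$
(Y_{x,m,n},M_x,N_{x,m})\perp\!\!\!\perp X,\qquad
(Y_{x,m,n},N_{x,m})\perp\!\!\!\perp M\mid X=x,\qquad
Y_{x,m,n}\perp\!\!\!\perp N\mid X=x. \tag{$*$}
$$

Conditions within a single treatment arm are known not to identify natural effects [Robins and Richardson, 2010]. The examples below show that monotonicity does not close this gap. Each satisfies $(*)$, the positivity in Assumption 2.1, and Assumptions 4.2 and 4.3, yet violates (A).

In each example there are no covariates, $X=U_X$ is a fair coin, $x'=x^e=0$, and $x=1$. All $Y_a$ are increasing functions of one scalar. We order $\tilde U$ by that scalar and break ties lexicographically.

**Example B.1 (Independence across arms is needed).** Let $V,W,Z$ be independent standard normals, independent of $X$. Take $U_M=U_Y=(V,W)$, $U_N=Z$, $R=V+W$, and

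$$
M_0=V,\quad M_1=\tfrac12(V-W),\quad N_{x,m}=Z,\quad Y_{0,m,n}=m+W,\quad Y_{1,m,n}=R+1 .
$$

Since $V-W\perp\!\!\!\perp R$, conditions $(*)$ hold. Every $Y_a$ is $R$, $R/2$, or $R+1$. At $y=-1$, the event $D_1$ requires $R/2<-1\le R+1$, so it is empty. However,

$$
\theta_0=\Phi(-1/\sqrt2),\qquad \theta_2=\theta_3=\Phi(-\sqrt{2/3}),\qquad \theta_4=\Phi(-\sqrt2).
$$

The evidence interval $[-2,-1)$ gives $\gamma^1=\theta_2-\theta_4>0$.

**Example B.2 (Conditioning on $M$ is needed).** Let $M=U_M$ be a fair sign, $W$ a standard normal, and $\eta$ a sign with $\mathbb P(\eta=1)=3/4$. Let these variables and $X$ be independent. Take $U_Y=W$, $U_N=(\eta,W)$, and

$$
N_{0,m}=m\,\eta\operatorname{sgn}W,\qquad N_{1,m}=m\,\eta,\qquad Y_{x,m,n}=x+W .
$$

Parts (1) and (2) of Assumption 2.1 hold, and $U_Y\perp\!\!\!\perp N\mid X=x$. The mediators do not affect $Y$, so $D_2$ is empty. But $\mathbb P(Y<0\mid X=0,M=m,N=n)$ is $1/4$ if $mn=1$ and $3/4$ otherwise. At $y=0$, this gives $\theta_0=\theta_2=1/2$, $\theta_3=3/8$, and $\theta_4=\Phi(-1)$. The interval $[-1,0)$ gives $\gamma^2=1/8$.

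**Example B.3 (Fixed indices do not suffice for continuous mediators).** In the model of Section 5 with binary $X$, redefine $Y_{x,m,n}$ to be $4U_X+R$ when $m\in\{U_M,U_M+1\}$. Enlarge the noise of $Y$ to include the variables used.

For each fixed $m$, this changes $Y_{x,m,n}$ only on a null set. Hence $(*)$ still holds, as do its versions across arms and given $M$. The observed outcome is still $4X+R$, so $y=0$ and the interval $[-4,0)$ give $\gamma^k>0$ for all four $k$. Assumption 4.1 also holds. Yet every $Y_a$ now equals $4U_X+R$, so every $D_k$ is empty.
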